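\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\ee}{\mathrm{e}}
\allowdisplaybreaks

\title{Secure Groupcast with Combinatorial Keys: Five Receivers, and a Sharp
Constant for Two Qualified Receivers or Two Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In secure groupcast, a transmitter broadcasts a message that $N$ qualified
receivers must decode and that must stay hidden from each of $E=K-N$
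non-colluding eavesdroppers. We study combinatorial keys: independent uniform
keys, each held by the transmitter and by some subset of the $K$ receivers. For
arbitrary key sizes, Sun found the capacity when $N=1$, $E=1$ or $N=E=2$. In
these cases it equals a conditional entropy bound $U$.

We give the capacity of every five-receiver instance with combinatorial keys in
closed form. We also give its minimum broadcast bandwidth at every rate, by a
formula or an explicit linear program. Linear schemes are optimal for both. For
any $K$, we prove that the capacity is at least $(1-\frac{1}{2\ee})U$ whenever
$N=2$ or $E=2$, and that in neither case does a larger constant hold for all
$K$. For general $N$ and $E$, the worst-case ratio of the capacity to $U$ is of
order $1/\min(N,E)$.
\end{abstract}

\section{Introduction}
Shannon's analysis of the one-time pad \cite{Shannon} fixes the price of
secrecy between two parties: each message symbol costs one key symbol and one
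broadcast symbol. Sun \cite{Sun} asked what the price becomes when a message is
meant for a group. In his secure groupcast problem, each of $K$ receivers holds
a key $z_k$ that the transmitter also knows. One public transmission must
deliver a message to $N$ qualified receivers and reveal nothing to any one of
the other $E=K-N$ receivers. Two quantities are sought.
\begin{itemize}
\item The capacity $C$, the largest number of message symbols per key block.
\item The minimum bandwidth $\beta^*(R)$, the least number of broadcast symbols
per key block that supports message rate $R$.
\end{itemize}

\subsection*{Combinatorial Key Setting}
The main setting of \cite{Sun}, and the only one considered here, is that of
independent uniform keys held by subsets of the receivers. Let $U$ be the least
value of $H(z_q|z_k)$ over qualified receivers $q$ and eavesdroppers $k$. Sun
proved that $C\le U$, with equality when $N=1$, when $E=1$, when $N=E=2$, and
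when the key sizes are symmetric. This covers all instances with at most four
receivers. He also solved one five-receiver instance, in which $C=5/3$ and
$U=2$. To our knowledge, two questions raised by that instance have remained
open. What is the capacity with five receivers, and how far below $U$ can the
capacity fall?

\subsection*{Main Results and Techniques}
The following results hold for combinatorial keys of arbitrary sizes. All
converses allow nonlinear schemes.
\begin{itemize}
\item $K=5$: In the two open cases $N=2$ and $N=3$, the capacity is the minimum
of $U$ and six explicit linear functions of the key sizes
(Theorem~\ref{thm:five}). The minimum bandwidth is determined at every rate
(Theorem~\ref{thm:bw}).
\item $N=2$ or $E=2$, any $K$: We have $C\ge(1-\frac1{2\ee})U\approx0.816\,U$,
and this is the best constant independent of $K$ (Theorem~\ref{thm:sharp}).
\item $E=1$, any $K$: The minimum bandwidth is the value of a covering linear
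program (Theorem~\ref{thm:multi}). This answers the question in
\cite[Remark~1]{Sun}.
\item Any $N$ and $E$: The infimum of $C/U$ is of order $1/\min(N,E)$
(Theorem~\ref{thm:general}).
\end{itemize}
The main tool is a reduction of the two cases $N=2$ and $E=2$ to the same
alignment problem on polymatroids. Every scheme yields a solution of this
problem (Theorem~\ref{thm:conv}), and every solution by subspaces yields a
scheme (Theorem~\ref{thm:ach}). With five receivers, subspaces do as well as
arbitrary polymatroids. With many receivers, a mixture of product codes of
different sizes matches the polymatroid bound in the worst case. We do not
determine the capacity of every instance with $K\ge6$. Related work is discussed
in Section~\ref{sec:related}.

\bigskip
\noindent{\it Notation: We write $[i:j]=\{i,\dots,j\}$ and $y^+=\max(y,0)$. For
numbers $x_u$ and a set $\cG$ of indices, $x(\cG)=\sum_{u\in\cG}x_u$. Entropies
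and rates are measured in symbols of $\F_p$, and $\ee$ is the base of the
natural logarithm.}

\section{Problem Statement}
We use the model of \cite{Sun}. Receiver $k\in[1:K]$ holds $Z_k$, which consists
of $L$ independent blocks of its key $z_k$. Receivers $1,\dots,N$ are qualified,
the other $E=K-N$ are eavesdroppers, and $N,E\ge1$. The message $W$ is uniform
on $\F_p^{L_W}$ and independent of the keys. The transmitter knows $W$ and all
keys, and it broadcasts $X\in\F_p^{L_X}$. It may use private randomness,
although none of the achievability results requires this. As $L\to\infty$ we
require
\begin{align}
\text{[Correctness]}\quad & H(W|X,Z_q)=o(L), && q\in[1:N],\label{eq:corr}\\
\text{[Security]}\quad & I(W;X,Z_k)=o(L), && k\in[N+1:K].\label{eq:sec}
\end{align}
Rate $R$ is achievable if some such sequence of schemes has $L_W/L\ge R$. It is
achievable with bandwidth $\beta$ if, in addition, $L_X/L\le\beta$. The capacity
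$C$ is the supremum of the achievable rates, and $\beta^*(R)$ is the infimum of
the bandwidths with which $R$ is achievable.

By \cite[Theorems~1 and~2]{Sun},
\begin{equation}\label{eq:old}
C\le U:=\min_{q\le N<k}H(z_q|z_k),\qquad \beta^*(R)\ge R,\qquad
\beta^*(R)\ge 2R-I(z_1;z_2|z_k),
\end{equation}
where the last bound holds for $N\ge2$ and every eavesdropper $k$.

\subsection{Combinatorial Keys}
There are finitely many independent keys $s_u$. Key $u$ is uniform on
$\F_p^{\ell_u}$ and is held by a fixed set of receivers, and $z_k$ is the list
of keys held by Receiver $k$. Merging keys with the same holders gives the
formulation in \cite{Sun}. We write $S_u$ for the $L$ blocks of $s_u$, and
$S_\cG=(S_u:u\in\cG)$. Adding a copy of a receiver, with the same keys and the
same role, changes none of $C$, $U$ and $\beta^*$.

\subsection{Anchors and Terminals}
Say that a key \emph{counts for} a qualified receiver if that receiver holds it,
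and that it counts for an eavesdropper if that eavesdropper does \emph{not} hold
it. Then $H(z_q|z_k)$ is the total size of the keys that count for both $q$ and
$k$. A key is \emph{useful} if it counts for at least one qualified receiver and
at least one eavesdropper.

Suppose that $N=2$ or $E=2$. Call the two receivers in a group of size two the
\emph{anchors}, and call the receivers in the other group the \emph{terminals}.
If $N=E=2$, either group may be chosen. Split the useful keys into three sets:
\begin{itemize}
\item $\cA$, those that count for the first anchor but not the second;
\item $\cB$, those that count for the second anchor but not the first;
\item $\cC$, those that count for both anchors.
\end{itemize}
Let $\cA_j,\cB_j,\cC_j$ be the subsets that count for terminal $j$, and let
$a_j=\ell(\cA_j)$, $b_j=\ell(\cB_j)$, $c_j=\ell(\cC_j)$. In this notation,
\begin{equation}\label{eq:U}
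U=\min_j\big(c_j+\min(a_j,b_j)\big).
\end{equation}
Any system of such sets and sizes describes two instances, one with qualified
anchors and one with eavesdropping anchors.

\section{Main Results}
We first state the reduction and then its two main applications.

\subsection{Converse and Achievability through Polymatroids}
A polymatroid is a monotone submodular set function that vanishes on the empty
set. Call a polymatroid $f$ on $\cA\cup\cB$ \emph{admissible} if
$f(\{u\})\le\ell_u$ for every $u$, so that $f(\cG)\le\ell(\cG)$ for every $\cG$.
Its \emph{overlap} at terminal $j$ is
\[
I_f(j)=f(\cA_j)+f(\cB_j)-f(\cA_j\cup\cB_j).
\]

\begin{theorem}[Converse]\label{thm:conv}
Let $N=2$ or $E=2$.
\begin{enumerate}
\item[(a)] If $R$ is achievable, then some admissible $f$ satisfies
\begin{equation}\label{eq:align}
I_f(j)+c_j\ge R\quad\text{for every terminal }j.
\end{equation}
\item[(b)] If the anchors are eavesdroppers and $R$ is achievable with bandwidth
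$\beta$, then there are an admissible $f$ and numbers $x_u\in[0,\ell_u]$,
$u\in\cC$, such that
\begin{gather}
I_f(j)+x(\cC_j)\ge R\quad\text{for every terminal }j,\label{eq:alignx}\\
\beta\ge\ell(\cA\cup\cB)-f(\cA\cup\cB)+x(\cC).\label{eq:null}
\end{gather}
\end{enumerate}
\end{theorem}

Let $\F$ be the algebraic closure of $\F_p$. Call $f$ \emph{linear} if there are
a positive integer $L$ and subspaces $V_u$ of a finite-dimensional $\F$-space
with $f(\cG)=\dim(V_\cG)/L$, where $V_\cG=\sum_{u\in\cG}V_u$. In that case
$I_f(j)=\dim(V_{\cA_j}\cap V_{\cB_j})/L$.

\begin{theorem}[Achievability]\label{thm:ach}
Let $N=2$ or $E=2$. Suppose that a linear admissible $f$ and a rational $R\ge0$
satisfy \eqref{eq:align}. Then $R$ is achieved by a linear scheme with zero
error and zero leakage. Moreover, the following bandwidths are achievable.
\begin{enumerate}
\item[(a)] With qualified anchors: $R+(R-\min_jc_j)^+$.
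\item[(b)] With eavesdropping anchors: the right side of \eqref{eq:null}, for
any rational $x_u\in[0,\ell_u]$ that satisfy \eqref{eq:alignx}.
\end{enumerate}
\end{theorem}

The proofs are in Sections~\ref{sec:conv} and~\ref{sec:ach}. The keys in $\cC$
supply terminal $j$ with $c_j$ units of rate by generic coding. The rest must
come from aligning the space spanned by $\cA_j$ with the space spanned by
$\cB_j$, for all terminals at once.

\subsection{Secure Groupcast with $K=5$ Receivers}
If $K=5$ and $N\in\{2,3\}$, there are three terminals, which we relabel $1,2,3$.
Put $a=\ell(\cA)$, $b=\ell(\cB)$, $a_{ij}=\ell(\cA_i\cup\cA_j)$ and
$b_{ij}=\ell(\cB_i\cup\cB_j)$. For $1\le i<j\le3$, define
\begin{align*}
\Gamma_{ij}&=c_1+c_2+c_3+a_{ij}+b_i+b_j+(b-b_{ij}),\\
\Gamma'_{ij}&=c_1+c_2+c_3+b_{ij}+a_i+a_j+(a-a_{ij}).
\end{align*}

\begin{theorem}[Capacity, $K=5$]\label{thm:five}
For combinatorial keys with $K=5$ and $N\in\{2,3\}$,
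\begin{equation}\label{eq:five}
C=\min\Big\{U,\ \tfrac13\min_{i<j}\Gamma_{ij},\
\tfrac13\min_{i<j}\Gamma'_{ij}\Big\}.
\end{equation}
A linear scheme with zero error and zero leakage attains this rate.
\end{theorem}

The proof is in Section~\ref{sec:five}.

\begin{example}\label{ex:sun}
The instance of \cite[Theorem~7]{Sun} has $N=2$ and five unit keys
$s_1,s_{145},s_{24},s_{25},s_{123}$, each indexed by its holders. Take Receivers
$4,5,3$ as terminals $1,2,3$. Then
\[
\cA_1=\cA_2=\{s_1\},\quad \cA_3=\{s_1,s_{145}\},\quad
\cB_1=\{s_{25}\},\quad\cB_2=\{s_{24}\},\quad\cB_3=\{s_{24},s_{25}\},
\]
and $(c_1,c_2,c_3)=(1,1,0)$. Here $U=2$, $\Gamma_{12}=5$, and the other five
expressions equal $7$. This recovers $C=5/3$. The same sets with eavesdropping
anchors give an instance with $N=3$, $U=2$ and $C=5/3$.
\end{example}

The bandwidth for $N=3$ needs one more definition. Let
$\lambda(u)\subseteq\{1,2,3\}$ be the set of terminals for which key $u$ counts.
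Let $\pi=(\pi_J)$ be a nonnegative vector indexed by the seven nonempty sets
$J\subseteq\{1,2,3\}$. For $\cG\subseteq\cA\cup\cB$, put
\begin{equation}\label{eq:fpi}
f_\pi(\cG)=\min_{\cF}\Big[\pi(\cF)+\ell\big(\{u\in\cG:\lambda(u)\notin\cF\}\big)\Big].
\end{equation}
The minimum is over the $19$ families $\cF$ of nonempty subsets of $\{1,2,3\}$
that are closed under taking supersets, including the empty family.

\begin{theorem}[Bandwidth, $K=5$]\label{thm:bw}
For combinatorial keys with $K=5$ and every $R\in[0,C]$, the following hold.
\begin{enumerate}
\item[(a)] If $N=2$, then $\beta^*(R)=R+(R-\min_jc_j)^+$.
\item[(b)] If $N=3$, then $\beta^*(R)$ is the minimum of
\[
\ell(\cA\cup\cB)-f_\pi(\cA\cup\cB)+x(\cC)
\]
over $\pi\ge0$ and $x_u\in[0,\ell_u]$, $u\in\cC$, subject to
\[
f_\pi(\cA_j)+f_\pi(\cB_j)-\sum_{J\ni j}\pi_J+x(\cC_j)\ge R,\qquad j=1,2,3.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:bw}. Each $f_\pi(\cG)$ is a minimum of affine
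functions of $\pi$, so (b) is a linear program. For $N=1$, the scheme of
\cite[Theorem~3]{Sun}, applied to a fraction of the key blocks, gives
$\beta^*(R)=R$. The case $N=4$ is covered by Theorem~\ref{thm:multi}. Smaller
instances reduce to $K=5$ by copying a receiver. The rate--bandwidth tradeoff is
therefore determined for all combinatorial instances with $K\le5$.

\subsection{Two Qualified Receivers or Two Eavesdroppers, Any $K$}
Let $\gamma=1-\frac1{2\ee}$.

\begin{theorem}[Sharp Constant]\label{thm:sharp}
For combinatorial keys, the following hold.
\begin{enumerate}
\item[(a)] If $N=2$ or $E=2$, then $\gamma U\le C\le U$, and linear schemes
achieve every rate $R<\gamma U$. With qualified anchors,
$\beta^*(R)=R+(R-\min_jc_j)^+$ at these rates.
\item[(b)] For every $\epsilon>0$, there are an instance with $N=2$ and an
instance with $E=2$ in which $C<(\gamma+\epsilon)U$.
\end{enumerate}
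\end{theorem}

The proof is in Section~\ref{sec:sharp}. The next example shows the coding idea
with a slightly weaker constant.

\begin{example}
Suppose that $U=5$. Take $L=4$, and let the ambient space consist of $4\times4$
arrays. Give each unit of key in $\cA$ a space $y\otimes\F^4$ (a coded row), and
each unit of key in $\cB$ a space $\F^4\otimes y$ (a coded column), with the
vectors $y$ in general position. For $t\le4$, any $t$ coded rows and any $t$
coded columns overlap in $t^2$ dimensions. A terminal with $\min(a_j,b_j)=t\le4$
has $c_j\ge5-t$, so
\[
I_f(j)+c_j\ge t^2/4+5-t\ge4.
\]
A terminal with $\min(a_j,b_j)>4$ has $I_f(j)=4$. Thus rate $\frac45U$ is
achievable, whatever the number of terminals. Mixing arrays of different sizes
raises $\frac45$ to $\gamma$.
\end{example}

\section{Generalizations}
We record two consequences outside the cases $N=2$ and $E=2$.

\subsection{Bandwidth of Secure Multicast}
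For $E=1$, \cite[Theorem~4]{Sun} gives $C=U$. It gives $\beta^*(C)$ when $K\le4$
or when all the values $H(z_q|z_K)$ coincide.

\begin{theorem}[Secure Multicast]\label{thm:multi}
Consider combinatorial keys with $E=1$. Let $\cC$ be the set of useful keys, and
let $\cC_q$ consist of those held by Receiver $q$. For every $R\in[0,C]$,
\[
\beta^*(R)=\min\big\{x(\cC):\ 0\le x_u\le\ell_u\ (u\in\cC),\ \
x(\cC_q)\ge R\ (q\in[1:N])\big\}.
\]
\end{theorem}

The proof is in Section~\ref{sec:multi}.

\subsection{Arbitrary Numbers of Receivers}
Let $\rho(N,E)$ be the infimum of $C/U$ over combinatorial instances with $N$
qualified receivers, $E$ eavesdroppers and $U>0$. Copying receivers shows that
$\rho$ is nonincreasing in each argument. By Theorem~\ref{thm:sharp}, both
$\rho(2,n)$ and $\rho(n,2)$ tend to $\gamma$ as $n\to\infty$.

\begin{theorem}[Worst-Case Ratio]\label{thm:general}
We have $\rho(2,3)=\rho(3,2)=5/6$. For all $N,E\ge2$ and $m=\min(N,E)$,
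\[
\frac{\gamma}{\lceil m/2\rceil}\le\rho(N,E)\le\frac4m.
\]
\end{theorem}

The proof is in Section~\ref{sec:general}. In particular, $C=U$ holds for all
key sizes only in the cases found in \cite{Sun}, namely $N=1$, $E=1$ and
$N=E=2$.

\section{Related Work}\label{sec:related}
\subsubsection*{Secure Groupcast}
The model and the bounds \eqref{eq:old} are from \cite{Sun}. The converse in
Theorem~\ref{thm:five} extends the bound proved there for
Example~\ref{ex:sun}, and the treatment of the keys in $\cC$ follows the generic
unicast and multicast codes of that paper. Sun's later work concerns other key
models: linear and generic keys \cite{SunExtra}, and keys designed to serve
every qualified group of a given size \cite{SunCompound}.

\subsubsection*{Secret Sharing}
Given $X$, the keys behave like shares of $W$, with $N$ authorized sets and $E$
forbidden sets. For threshold structures, sharing through keys and a public
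channel is studied in \cite{KeshvariChou}. Polymatroid bounds \cite{Csirmaz} and
polymatroid duality are standard in secret sharing. So is the averaging over two
classes of participants that we use for Theorem~\ref{thm:sharp}(b); see
\cite{Farras,Staircases}. Coding by rows and columns is the classical product
code, and bivariate constructions for several classes of participants appear in
\cite{TassaDyn}. What we add is the mixture of array sizes and the inequality
showing that it is optimal. The bound $4/m$ in Theorem~\ref{thm:general} is an
application of the independent sequence method of \cite{Csirmaz,Blundo}.

\subsubsection*{Combination Networks and Sum-Networks}
For broadcast to three receivers, bounds that involve intersections of cuts as
well as unions appear in \cite{GrokopTse,Salimi}. Lemma~\ref{lem:dom} uses
submodular inequalities of this kind, for the purpose of replacing a polymatroid
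by a linear one. The symmetry between $N=2$ and $E=2$ resembles the reversal of
a sum-network \cite{RamLangberg}. For sum-networks with two sources or two
terminals, time sharing achieves half of the min-cut bound \cite{Rai}. The
analogous time sharing in secure groupcast gives $C\ge U/2$.

\subsubsection*{Secret Key Agreement}
The communication cost of key generation with an omniscient helper is studied in
\cite{LiuCuffVerdu}. Saving communication by using only part of each source, as
in Theorem~\ref{thm:multi}, is the idea behind compressed key agreement
\cite{Chan}.

\section{Proofs}
We use two conventions. First, schemes are described over $\F$. A generic matrix
is one for which the finitely many ranks under discussion are all maximal. Such
matrices exist because $\F$ is infinite. The coefficients of a scheme lie in some
finite field $\F_{p^n}$. Grouping $n$ key blocks turns key symbols into symbols
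of that field and changes no rank, rate or bandwidth.

Second, it suffices to prove the achievability of a bandwidth at rational rates.
Each claimed bandwidth is continuous in $R$, and $C$ is rational whenever the
endpoint $R=C$ is included. At rational rates, the linear programs above have
rational optimal solutions.

We will also use the inequality
\begin{equation}\label{eq:both}
I(P;P'|Y)\ge H(W|Y)-H(W|P,Y)-H(W|P',Y),
\end{equation}
valid for any random variables. It follows from
$I(P;P'|Y)\ge I(W;P'|Y)-H(W|P,Y)$.

\subsection{Proof of Theorem~\ref{thm:conv}: Converse}\label{sec:conv}
Let $\cD$ be the set of keys held by all eavesdroppers. Every key of a qualified
receiver is either useful or in $\cD$. For each scheme in the sequence, we
construct $f$ (and $x$) satisfying the claims up to $o(1)$. These objects range
over a compact set, so a convergent subsequence gives the theorem.

\emph{Qualified anchors.} Put $X'=(X,S_\cC,S_\cD)$ and
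$\bar\cG=(\cA\cup\cB)\setminus\cG$, and define
\[
Lf(\cG)=L\ell(\cG)+H(S_{\bar\cG}|X')-H(S_{\cA\cup\cB}|X').
\]
This function is submodular and $f(\emptyset)=0$. Adding $u$ to $\cG$ raises the
first term by $L\ell_u$ and lowers the second by an amount in $[0,L\ell_u]$.
Hence $f$ is an admissible polymatroid.

Fix a terminal $j$, and let $\cH=(\cA\cup\cB)\setminus(\cA_j\cup\cB_j)$.
Expanding the definition of $f$ gives
\[
LI_f(j)=I(S_{\cA_j};S_{\cB_j}|X',S_\cH).
\]
The variables $(X',S_\cH,S_{\cA_j})$ include everything the first anchor sees,
and $(X',S_\cH,S_{\cB_j})$ include everything the second anchor sees. By
\eqref{eq:corr} and \eqref{eq:both},
\[
LI_f(j)\ge H(W|X',S_\cH)-o(L)\ge H(W)-Lc_j-o(L).
\]
The last step uses \eqref{eq:sec}, since eavesdropper $j$ knows all of
$(X',S_\cH)$ except $S_{\cC_j}$. This proves (a) for qualified anchors.

\emph{Eavesdropping anchors.} Put $X'=(X,S_\cD)$. Order $\cC$, and let $S_{<u}$
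denote the keys of $\cC$ that precede $u$. Define
\[
Lf(\cG)=H(S_\cG|W,X'),\qquad Lx_u=I(S_u;W,X',S_{\cA\cup\cB},S_{<u}).
\]
Then $f$ is admissible and $0\le x_u\le\ell_u$. The keys and the message are
independent, so the chain rule gives
\[
L\big[\ell(\cA\cup\cB)-f(\cA\cup\cB)+x(\cC)\big]
=I(S_{\cA\cup\cB\cup\cC};W,X')=I(S_{\cA\cup\cB\cup\cC};X|W,S_\cD)\le L_X.
\]
This is \eqref{eq:null}. Correctness at terminal $j$ and the chain rule give
\begin{align*}
H(W|X',S_{\cA_j},S_{\cB_j})
&\le I(S_{\cC_j};W|X',S_{\cA_j},S_{\cB_j})+o(L)\\
&\le I(S_{\cC_j};W,X',S_{\cA\cup\cB})+o(L)\le Lx(\cC_j)+o(L).
\end{align*}
One anchor knows $(X',S_\cA)$ and the other knows $(X',S_\cB)$. Applying
\eqref{eq:sec} to each of them,
\begin{align*}
LI_f(j)&=I(S_{\cA_j};W,S_{\cB_j}|X')-I(S_{\cA_j};W|X')\\
&\ge H(W|X',S_{\cB_j})-H(W|X',S_{\cA_j},S_{\cB_j})-o(L)\\
&\ge H(W)-Lx(\cC_j)-o(L).
\end{align*}
This is \eqref{eq:alignx}, and its derivation does not use the bandwidth. It
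implies \eqref{eq:align} because $x(\cC_j)\le c_j$. \qed

\subsection{Proof of Theorem~\ref{thm:ach}: Achievability}\label{sec:ach}
Let the subspaces $V_u$ represent $f$ with block length $L$, so that
$\dim V_u\le L\ell_u$. By taking a direct sum of copies, we may assume that
$M=LR$ and all the numbers $Lx_u$ are integers. The message has $M$ symbols.

\emph{Qualified anchors.} Here keys and messages are row vectors. Put
$d=(M-L\min_jc_j)^+$, and regard $\F^d$ as the first $d$ coordinates of $\F^M$.
Let $\Phi$ be a generic linear map from the ambient space to $\F^d$. The space
$Q_j=\Phi(V_{\cA_j}\cap V_{\cB_j})$ has dimension
$\min(d,LI_f(j))\ge M-Lc_j$.

For $u\in\cA\cup\cB$, let $\bG_u$ be an $L\ell_u\times M$ matrix with row space
$\Phi(V_u)$. For $u\in\cC$, let $\bG_u$ be a generic $L\ell_u\times M$ matrix.
Let $P_j$ be the span of the rows of the $\bG_u$ with $u\in\cC_j$. Then
$P_j+Q_j=\F^M$ for every $j$. Transmit
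\[
X_1=W+\sum_{u\in\cA\cup\cC}S_u\bG_u,\qquad X_2=W+\sum_{u\in\cB\cup\cC}S_u\bG_u.
\]
Anchor $i$ decodes from $X_i$. The two vectors agree outside the first $d$
coordinates, so $M+d$ symbols suffice, as claimed in (a).

After subtracting the keys it holds, eavesdropper $j$ is left with $(W,W)$ plus
noise. The noise is independent of $W$ and of those keys, and it is uniform on
\[
\{(y+y',\,y+y''):\ y\in P_j,\ y'\in\Phi(V_{\cA_j}),\ y''\in\Phi(V_{\cB_j})\}.
\]
Taking $y'=y''\in Q_j$ shows that this subspace contains $(w,w)$ for every $w$.
Thus the eavesdropper's view is independent of $W$.

\emph{Eavesdropping anchors.} It suffices to prove (b), because $x_u=\ell_u$
satisfies \eqref{eq:alignx}. Here keys and messages are column vectors. Identify
$V_{\cA\cup\cB}$ with the row vectors of length $D=Lf(\cA\cup\cB)$. For
$u\in\cA\cup\cB$, let $\bG_u$ be an $L\ell_u\times D$ matrix with row space
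$V_u$. Choose a generic $D\times M$ matrix $\Phi$, and generic $Lx_u\times M$
matrices $\bG_u$ for $u\in\cC$. With $Y$ an independent uniform vector of length
$D$, form
\[
X_u=\begin{cases}
S_u+\bG_uY,&u\in\cA,\\
S_u+\bG_u(Y+\Phi W),&u\in\cB,\\
S'_u+\bG_uW,&u\in\cC,
\end{cases}
\]
where $S'_u$ consists of the first $Lx_u$ symbols of $S_u$.

Apart from blocks padded by keys it does not hold, one anchor sees a function of
$Y$ and the other sees a function of $Y+\Phi W$. Each of these vectors is
independent of $W$, which proves security. For every
$v\in V_{\cA_j}\cap V_{\cB_j}$, terminal $j$ computes $vY$ and $v(Y+\Phi W)$,
and hence $v\Phi W$. Together with the blocks in $\cC_j$, these equations in $W$
have rank $\min\big(M,LI_f(j)+Lx(\cC_j)\big)=M$. This proves correctness.

Finally, stack the blocks $X_u$, $u\in\cA\cup\cB$, into one vector. Its
dependence on $Y$ is an additive term $\bG Y$, where $\bG$ has rank $D$. Send
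only the class of this vector modulo the column space of $\bG$. The class does
not depend on $Y$ and takes $L\ell(\cA\cup\cB)-D$ symbols. Security is preserved
because the new signal is a function of the old one. Any representative of the
class is the old vector for some value of $Y$, so decoding is also preserved.
The total length is $L\ell(\cA\cup\cB)-D+Lx(\cC)$. \qed

\medskip
The last step removes private randomness from any linear scheme with zero error
and zero leakage.

\subsection{Proof of Theorem~\ref{thm:five}: Capacity for $K=5$}\label{sec:five}
\emph{Converse.} Let $R$ be achievable, and take $f$ from
Theorem~\ref{thm:conv}(a). Write $f(\cG|\cH)=f(\cG\cup\cH)-f(\cH)$, and put
$\cH=\cA_1\cup\cA_2$. For $j=1,2$, submodularity gives
$I_f(j)\le f(\cB_j)-f(\cB_j|\cH)$. Therefore
\[
I_f(1)+I_f(2)\le b_1+b_2-f(\cB_1\cup\cB_2|\cH)\le b_1+b_2-f(\cB_1\cup\cB_2)+a_{12}.
\]
Also,
\[
I_f(3)\le f(\cB)\le f(\cB_1\cup\cB_2)+b-b_{12}.
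\]
Adding these inequalities and using \eqref{eq:align} gives $3R\le\Gamma_{12}$.
The other five bounds follow by symmetry, and $R\le U$ is in \eqref{eq:old}.

\emph{Achievability.} Let $R$ be the right side of \eqref{eq:five}. By working
with three blocks, we may assume that $R$ is an integer. Put $r_j=(R-c_j)^+$,
and number the terminals so that $r_1\le r_2\le r_3$. By Theorem~\ref{thm:ach},
it suffices to find subspaces with $\dim V_u\le\ell_u$ and
$\dim(V_{\cA_j}\cap V_{\cB_j})\ge r_j$.

From $R\le U$ we have $r_j\le\min(a_j,b_j)$. Put
\[
v=\min(r_1+r_2,\,a_{12},\,b_{12}),\qquad\tau=r_1+r_2-v,\qquad a^\circ=a-a_{12}.
\]
Since $r_2\le v\le r_1+r_2$, we have $0\le\tau\le r_1$. We claim that
\begin{equation}\label{eq:tau}
\tau+r_3\le a_1+a_2+a^\circ.
\end{equation}
If $\tau=0$, this follows from $r_3\le a$ and $a_{12}\le a_1+a_2$. If
$v=a_{12}$, it follows from $r_1+r_2+r_3\le a_1+a_2+a$. In the remaining case,
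$v=b_{12}$ and $r_1\ge\tau>0$. Then $r_j=R-c_j$ for all $j$, and \eqref{eq:tau}
is the inequality $3R\le\Gamma'_{12}$.

We first build the subspaces for $\cA$. Let $d=\max(v,r_3-a^\circ)$, so that
$d\le a_{12}$. Choose $a_{12}$ vectors in general position in $\F^d$, and let
each key $u\in\cA_1\cup\cA_2$ span its own $\ell_u$ of them. The remaining keys
of $\cA$ lie in $\cA_3$ and have total size $a^\circ$. Let them span $a^\circ$
new coordinates. Then
\begin{gather*}
\dim V_{\cA_j}=\min(a_j,d)\ge r_j\quad(j=1,2),\qquad V_{\cA_1}+V_{\cA_2}=\F^d,\\
\dim V_{\cA_3}=a^\circ+\min(a_3-a^\circ,d)\ge r_3.
\end{gather*}

We check that $\dim(V_{\cA_1}\cap V_{\cA_2})\ge\tau$. If one of the two spaces
is all of $\F^d$, this dimension is at least $r_1\ge\tau$. Otherwise it equals
$a_1+a_2-d$. This is at least $\tau$ by $r_j\le a_j$ when $d=v$, and by
\eqref{eq:tau} when $d=r_3-a^\circ$.

Choose a $\tau$-dimensional subspace $T$ of the intersection. Modulo $T$, the
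spaces $V_{\cA_1}$ and $V_{\cA_2}$ have dimensions at least $r_1-\tau$ and
$r_2-\tau$. Their sum has dimension
$d-\tau\ge v-\tau=(r_1-\tau)+(r_2-\tau)$. Hence they contain subspaces of
dimensions $r_1-\tau$ and $r_2-\tau$ that meet trivially. (Take a basis adapted
to the two spaces, and use the vectors outside their intersection first.)
Lifting these subspaces gives
\[
Q_j\subseteq V_{\cA_j},\qquad\dim Q_j=r_j\quad(j=1,2),\qquad\dim(Q_1\cap Q_2)=\tau.
\]

The definition of $\tau$ is symmetric in $\cA$ and $\cB$. The same construction,
carried out in a second ambient space and using $3R\le\Gamma_{12}$, therefore
gives subspaces for $\cB$ with $\dim V_{\cB_3}\ge r_3$. It also gives
$Q'_j\subseteq V_{\cB_j}$ with $\dim Q'_j=r_j$ and $\dim(Q'_1\cap Q'_2)=\tau$.

There is an isomorphism $\psi:Q_1+Q_2\to Q'_1+Q'_2$ that takes each $Q_j$ onto
$Q'_j$. Form the quotient of the direct sum of the two ambient spaces by
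$\{(y,-\psi y):y\in Q_1+Q_2\}$. Both ambient spaces embed in the quotient, and
there $Q_j=Q'_j$. Finally, apply a generic linear map from the quotient to
$\F^{r_3}$. It is injective on $Q_1$ and on $Q_2$ because $r_1,r_2\le r_3$, and
it maps both $V_{\cA_3}$ and $V_{\cB_3}$ onto $\F^{r_3}$. The images of the
$V_u$ have the three required overlaps. \qed

\subsection{Proof of Theorem~\ref{thm:bw}: Bandwidth for $K=5$}\label{sec:bw}
For (a), the number $c_j$ is the mutual information of the two anchors' keys
given the key of eavesdropper $j$. So the converse is \eqref{eq:old}.
Achievability follows from Theorem~\ref{thm:ach}(a) and the subspaces just
constructed. Part (b) needs two lemmas.

\begin{lemma}\label{lem:lin}
For rational $\pi\ge0$, the function $f_\pi$ is a linear admissible polymatroid,
and $f_\pi(\cA_j\cup\cB_j)\le\sum_{J\ni j}\pi_J$.
\end{lemma}

\begin{proof}
Choose $L$ so that every $L\pi_J$ is an integer, and take $L\pi_J$ coordinates
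of type $J$. Let $V_u$ be spanned by $L\ell_u$ generic rows supported on the
coordinates of the types $J\supseteq\lambda(u)$. By K\"onig's theorem, the rank
of a generic matrix with prescribed support is the least number of rows and
columns that cover the support. Apply this to the rows of the keys in $\cG$.

Each family $\cF$ in \eqref{eq:fpi} gives a cover, consisting of the columns
with type in $\cF$ and the rows with $\lambda(u)\notin\cF$. Conversely, given a
cover, let $\cF$ consist of all supersets of the labels $\lambda(u)$ of the rows
outside it. The given cover contains the cover associated with $\cF$. Hence
$\dim V_\cG=Lf_\pi(\cG)$. Admissibility and the stated bound follow by taking
$\cF=\emptyset$ and $\cF=\{J:j\in J\}$ in \eqref{eq:fpi}.
\end{proof}

\begin{lemma}\label{lem:dom}
With three terminals, for every admissible $f$ there is $\pi\ge0$ such that
$f_\pi(\cG)\ge f(\cG)$ for all $\cG$, and
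$\sum_{J\ni j}\pi_J=f(\cA_j\cup\cB_j)$ for $j=1,2,3$.
\end{lemma}

\begin{proof}
Let $\cG_i=\cA_i\cup\cB_i$, and let $\{i,j,k\}=\{1,2,3\}$ throughout. Put
\begin{gather*}
h_i=f(\cG_i),\qquad h_{ij}=f(\cG_i\cup\cG_j),\qquad h=f(\cA\cup\cB),\qquad
w_{ij}=h_i+h_j-h_{ij},\\
t_0=f(\cG_1\cap\cG_2\cap\cG_3),\qquad t_1=\sum_ih_i-\sum_{i<j}h_{ij}+h,\qquad
t=\max(t_0,t_1).
\end{gather*}
Define
\[
\pi_{123}=t,\qquad\pi_{ij}=w_{ij}-t,\qquad\pi_i=h_i-w_{ij}-w_{ik}+t.
\]
Then $\sum_{J\ni i}\pi_J=h_i$. Submodularity gives
$w_{ij}\ge f(\cG_i\cap\cG_j)\ge t_0$ and
$w_{ij}-t_1=h_{ik}+h_{jk}-h_k-h\ge0$, so $\pi_{ij}\ge0$. From $t\ge t_1$ we get
$\pi_i\ge h-h_{jk}\ge0$. Also $\pi_{123}\ge t_0\ge0$.

For a family $\cF$ as in \eqref{eq:fpi}, let
$\cG(\cF)=\{u\in\cA\cup\cB:\lambda(u)\in\cF\}$. We show that
\begin{equation}\label{eq:dom}
f(\cG(\cF))\le\pi(\cF).
\end{equation}
This is trivial for the empty family. The other $18$ families are the following.
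\[
\begin{array}{l|l|l}
\cG(\cF)&\pi(\cF)&\pi(\cF)\text{ when }t=t_1\\\hline
\cG_1\cap\cG_2\cap\cG_3&t&\\
\cG_i\cap\cG_j&w_{ij}&\\
\cG_i&h_i&\\
\cG_i\cup\cG_j&h_{ij}&\\
\cG_1\cup\cG_2\cup\cG_3&h+t-t_1&\\\hline
(\cG_i\cap\cG_k)\cup(\cG_j\cap\cG_k)=\cG_k\cap(\cG_i\cup\cG_j)
 &w_{ik}+w_{jk}-t&h_k+h_{ij}-h\\
\cG_k\cup(\cG_i\cap\cG_j)=(\cG_i\cup\cG_k)\cap(\cG_j\cup\cG_k)
 &h_k+w_{ij}-t&h_{ik}+h_{jk}-h\\
\bigcup_{i<j}(\cG_i\cap\cG_j)=\bigcap_{i<j}(\cG_i\cup\cG_j)
 &\sum_{i<j}w_{ij}-2t&\sum_{i<j}h_{ij}-2h
\end{array}
\]
The first five rows satisfy \eqref{eq:dom} by the definitions and the
inequalities already noted. For the last three rows there are two cases.

If $t=t_0$, use the expression of $\cG(\cF)$ as a union. Any two of its members
intersect in $\cG_1\cap\cG_2\cap\cG_3$. Submodularity, applied once or twice,
and $f(\cG_i\cap\cG_j)\le w_{ij}$ then bound $f(\cG(\cF))$ by the middle column.
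If $t=t_1$, use the expression as an intersection. Any two of its members have
union $\cA\cup\cB$, so submodularity bounds $f(\cG(\cF))$ by the right column.
This proves \eqref{eq:dom}.

For any $\cG$ and $\cF$ we now have
$f(\cG)\le f(\cG(\cF))+\ell(\cG\setminus\cG(\cF))\le\pi(\cF)+\ell(\cG\setminus\cG(\cF))$.
Minimizing over $\cF$ gives $f(\cG)\le f_\pi(\cG)$.
\end{proof}

To prove (b), suppose that $R$ is achievable with bandwidth $\beta$. Take
$(f,x)$ from Theorem~\ref{thm:conv}(b), and then $\pi$ from Lemma~\ref{lem:dom}.
The pair $(\pi,x)$ is feasible for the program and has value at most $\beta$. In
particular, the program is feasible for all $R\le C$. Conversely, take a
rational optimal pair $(\pi,x)$. By Lemma~\ref{lem:lin}, $f_\pi$ is linear and
admissible, and $(f_\pi,x)$ satisfies \eqref{eq:alignx}.
Theorem~\ref{thm:ach}(b) then achieves the optimal value. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}: The Sharp Constant}\label{sec:sharp}
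\subsubsection{Achievability}
Assume $U>0$. Fix a rational $\theta>0$ and a positive integer $n$ such that
$D=n\theta$ is an integer, and put $L=nD$. Give each key $u\in\cA\cup\cB$ its
own $n\ell_u$ vectors in $\F^D$, with all these vectors in general position. Let
$P_u$ be their span, and set
\[
V_u=P_u\otimes\F^D\quad(u\in\cA),\qquad V_u=\F^D\otimes P_u\quad(u\in\cB).
\]
Since $\dim V_u\le L\ell_u$, this defines a linear admissible polymatroid
$f^\theta$. The identity $(P\otimes\F^D)\cap(\F^D\otimes P')=P\otimes P'$ gives
\[
I_{f^\theta}(j)=\frac{\min(a_j,\theta)\min(b_j,\theta)}{\theta}
\ge\frac{\min(t_j,\theta)^2}{\theta},\qquad t_j:=\min(a_j,b_j,U).
\]

Let $\mu$ be the probability measure with mass $\frac12$ at $\theta=U$ and
density $\frac1{2\theta}$ on $[U/\ee,U]$. For $U/\ee\le t\le U$,
\[
\int\frac{\min(t,\theta)^2}{\theta}\,d\mu(\theta)
=\frac{t-U/\ee}{2}+\frac{t^2}{2}\Big(\frac1t-\frac1U\Big)+\frac{t^2}{2U}
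=t-\frac{U}{2\ee}.
\]
For $0\le t\le U/\ee$, the integral equals
\[
\frac{\ee t^2}{2U}=t-\frac U{2\ee}+\frac{\ee}{2U}\Big(t-\frac U\ee\Big)^2
\ge t-\frac U{2\ee}.
\]
By \eqref{eq:U}, $c_j\ge U-t_j$. Therefore every terminal satisfies
\[
\int I_{f^\theta}(j)\,d\mu(\theta)+c_j\ge\gamma U,
\]
where the integrand is extended to real $\theta$ by the formula above.

Let $R<\gamma U$ be rational. There are finitely many terminals and the
integrands are continuous. So we can replace $\mu$ by a probability measure with
finitely many rational atoms and rational weights, while keeping every left side
at least $R$. The corresponding convex combination of the $f^\theta$ is
admissible and satisfies \eqref{eq:align}. It is linear, since it is represented
by a direct sum of copies of the subspaces above. Theorem~\ref{thm:ach} and
\eqref{eq:old} now give (a).

\subsubsection{The Constant Cannot Be Raised}
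Let $\cA$ and $\cB$ each consist of $n$ unit keys. For each $t\in[1:n]$ and each
pair of $t$-element subsets of $\cA$ and of $\cB$, create a terminal $j$ that
has these subsets as $\cA_j$ and $\cB_j$. If $t<n$, add to $\cC$ a key of size
$n-t$ that counts for this terminal and no other terminal. With either kind of
anchors, $U=n$.

Let $R=n-\delta$ be achievable, so that $\delta\ge0$, and take $f$ from
Theorem~\ref{thm:conv}(a). Admissibility and \eqref{eq:align} are convex
conditions. They are invariant under permuting $\cA$, permuting $\cB$, and
exchanging the two sets. After averaging, we may therefore assume that $f$ has
value $F(s,t)=F(t,s)$ on every set with $s$ keys from $\cA$ and $t$ keys from
$\cB$. Put
\[
I(s,t)=F(s,0)+F(0,t)-F(s,t),\qquad g_t=\frac{F(0,t)}{t},\qquad
\phi_t=\frac{I(t,t)}{t^2}.
\]
Then $g_t\le1$, and \eqref{eq:align} reads
\begin{equation}\label{eq:phi}
\phi_t\ge\frac1t-\frac\delta{t^2}.
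\end{equation}

For fixed $s$, the sequence $F(s,t)-F(s,0)$ is concave in $t$ by submodularity,
and it vanishes at $t=0$. Its ratio to $t$, which is $g_t-I(s,t)/t$, is therefore
nonincreasing. With $\Delta_t=g_t-g_{t+1}$ for $1\le t<n$, this says
\begin{equation}\label{eq:step}
\frac{I(s,t)}{t}\le\frac{I(s,t+1)}{t+1}+\Delta_t.
\end{equation}
The case $s=0$ gives $\Delta_t\ge0$. Apply \eqref{eq:step} with $s=t$, and then
with $s=t+1$, using $I(t,t+1)=I(t+1,t)$. We obtain
\[
\phi_t\le\frac{I(t,t+1)}{t(t+1)}+\frac{\Delta_t}{t}
\le\phi_{t+1}+\frac{\Delta_t}{t+1}+\frac{\Delta_t}{t}
\le\phi_{t+1}+\frac{2\Delta_t}{t}.
\]
Also $g_n\ge n\phi_n$, because $I(n,n)\le F(0,n)$. For $1\le k<n$, it follows
that
\[
2\ge2g_k=2g_n+\sum_{t=k}^{n-1}2\Delta_t
\ge2n\phi_n+\sum_{t=k}^{n-1}t(\phi_t-\phi_{t+1})
=k\phi_k+\sum_{t=k+1}^n\phi_t+n\phi_n.
\]
Substituting \eqref{eq:phi} gives
\[
\sum_{t=k+1}^n\frac1t\le\delta\Big(\frac1k+\sum_{t=k+1}^n\frac1{t^2}+\frac1n\Big)
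\le\frac{2\delta}{k},
\]
where we used $1/t^2\le1/(t-1)-1/t$. Hence
\[
\frac CU\le1-\frac{k}{2n}\sum_{t=k+1}^n\frac1t.
\]
For $k=\lfloor n/\ee\rfloor$, the right side tends to $1-\frac1{2\ee}$ as
$n\to\infty$. This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:multi}: Secure Multicast}\label{sec:multi}
Copy the eavesdropper and take the two copies as anchors. Then
$\cA=\cB=\emptyset$, so the only polymatroid is zero, and it is linear.
Theorem~\ref{thm:conv}(b) gives the stated program as a lower bound, and
Theorem~\ref{thm:ach}(b) achieves it. \qed

\subsection{Proof of Theorem~\ref{thm:general}: Worst-Case Ratio}\label{sec:general}
\emph{Five receivers.} By \eqref{eq:U}, together with $b\ge b_{12}$,
$b\ge b_3$ and $b_1+b_2\ge b_{12}$,
\begin{align*}
\Gamma_{12}-a_{12}&\ge(c_1+b_1)+(c_2+b_2)\ge2U,\\
\Gamma_{12}+a_{12}&\ge(c_1+a_1)+(c_2+a_2)+(c_3+b_3)\ge3U.
\end{align*}
Thus $\Gamma_{12}\ge5U/2$, and the same holds for the other five expressions.
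Theorem~\ref{thm:five} gives $C\ge5U/6$. The two instances in
Example~\ref{ex:sun} attain equality.

\emph{Lower bound.} Split a group of size $m$ into $g=\lceil m/2\rceil$ pairs,
copying one receiver if $m$ is odd. Each pair, together with the whole other
group, forms an instance whose conditional entropy bound is at least $U$. Fix a
rational $R<\gamma U$. Section~\ref{sec:sharp} gives each of these instances a
linear scheme of rate $R$ with zero error and zero leakage. Repeat the schemes
to a common length, and run them on disjoint sets of key blocks.

If the pairs are qualified, send the same message in all $g$ runs. Given $W$, an
eavesdropper's views of the runs are independent, and the law of each view does
not depend on $W$. Hence the joint view is independent of $W$.

If the pairs are eavesdroppers, write $W=W_1+\dots+W_g$ with independent uniform
summands, and send $W_i$ in run $i$. Every qualified receiver recovers all the
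summands. For an eavesdropper in pair $i$, the summand $W_i$ is independent of
its view and the other summands taken together. So its view is independent of
$W$. In both cases the rate is $R/g$.

\emph{Upper bound.} By monotonicity of $\rho$, we may take $N=E=m$. Create one
unit key for each nonempty set $J\subseteq[1:m]$. Let $Y$ be the $L$ blocks of
all these keys, and let $Y_i$ be the part with $i\in J$. Create further keys
$O_2,\dots,O_m$, each with $2^{m-2}$ symbols per block, and write
$O_{<i}=(O_2,\dots,O_{i-1})$. The receivers are as follows.
\begin{itemize}
\item For $i\in[1:m]$, qualified Receiver $i$ holds $Y_i$ and $O_2,\dots,O_i$.
\item For $i\in[2:m]$, one eavesdropper holds $Y_i$ and $O_{<i}$.
\item The last eavesdropper holds $O_2,\dots,O_m$.
\end{itemize}
For $q\ne i$, exactly $2^{m-2}$ unit keys belong to $Y_q$ but not to $Y_i$.
Eavesdropper $i$ lacks the key $O_i$ of qualified Receiver $i$, and the last
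eavesdropper lacks all of $Y$. Hence $U\ge2^{m-2}$.

Receiver $1$ decodes from a part of $(X,Y)$, and Receiver $i$ decodes from
$(X,Y_i,O_{<i},O_i)$. Since $Y_i$ is part of $Y$, \eqref{eq:both} and
\eqref{eq:sec} give, for $i\in[2:m]$,
\[
I(Y;O_i|X,O_{<i})\ge I(Y;O_i|X,O_{<i},Y_i)\ge H(W|X,O_{<i},Y_i)-o(L)\ge H(W)-o(L).
\]
Correctness at Receiver $1$ and security against the last eavesdropper give
$H(Y|X,O_2,\dots,O_m)\ge H(W)-o(L)$. Adding these $m$ inequalities yields
\[
mH(W)-o(L)\le H(Y|X)\le2^mL.
\]
Thus $C\le2^m/m\le4U/m$. \qed

\section{Conclusion}
For combinatorial keys, the cases of two qualified receivers and of two
eavesdroppers lead to the same alignment problem. With three terminals, subspaces
solve it as well as arbitrary polymatroids do, which settles the five-receiver
capacity and bandwidth. With an unbounded number of terminals, the worst-case
loss against the conditional entropy bound is exactly the fraction
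$\frac1{2\ee}$. The capacity of general six-receiver instances remains open, as
does the best constant in Theorem~\ref{thm:general}.

\end{document}
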